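\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\nulll}{\textsf{null}}
\newcommand{\opt}{\textsf{opt}}
\newcommand{\err}{\textsf{err}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\UCB}{\mathrm{UCB}}
\newcommand{\LCB}{\mathrm{LCB}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\hU}{\hat{U}}
\newcommand{\hV}{\hat{V}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}

\title{Near-Optimal Horizon Dependence for\\ Episodic Contextual Bandits with Knapsacks}
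\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider contextual bandits with knapsacks, repeated over $T$ episodes of $H$ steps, with an unknown conversion model and an unknown context distribution at each step. Cheung and Li bound the regret against the optimal online policy by $\tilde O(LH\sqrt T)$ plus $O(L)$ times the total width of the confidence intervals at the chosen actions, where $L$ is the largest consumption in a step. We give an algorithm whose regret is $\tilde O(\sqrt{HT}+H)$ plus an absolute constant times its total width. The dependence on $L$ is polylogarithmic, and the bound extends from one resource to $K$ resources at a cost polynomial in $K$. In pricing and first price auctions, we obtain without offline data the rates that previously needed a number of unlabeled episodes proportional to $HT$. The term $\sqrt{HT}+H$ is optimal up to logarithmic factors. With two resources it is necessary even in expectation and with a known conversion model. The proof shows that a smoothed opportunity cost has small quadratic variation along the learned policy's trajectory, so that the estimation errors of different steps cancel.
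\end{abstract}

\section{Introduction}
A seller who restocks every morning, or an advertiser whose budget is renewed every day, faces the same kind of allocation problem many times. Cheung and Li \cite{CL25} model this as a sequence of $T$ episodes of contextual bandits with knapsacks (BwK). An episode has $H$ steps. At step $h$ a request arrives with a context drawn from a distribution $\Lambda_h$. The decision maker (DM) makes an offer, and the request converts with a probability $\rho$ that depends on the context and the offer. A conversion earns a bounded reward and uses at most $L$ units of the budget. The DM knows neither $\rho$ nor $\Lambda_1,\ldots,\Lambda_H$, and competes with the best online policy that knows both.

The main theorem of \cite{CL25} charges $\tilde O(LH\sqrt T)$ for learning the context distributions. In standard parametric models, learning $\rho$ costs only order $\sqrt{HT}$. So the contexts, which are fully observed, appear to be more expensive than the conversion model, which is seen through bandit feedback. There is a natural reason for the factor $H$. After $N$ episodes, each of the $H$ unrelated distributions is known to accuracy $N^{-1/2}$. The $H$ errors might not cancel, because a policy fitted to the data steers towards the budgets at which the errors are favorable.

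We prove that they do cancel, up to polylogarithmic factors. Our results are as follows.
\begin{itemize}
\item The cost of unknown context distributions is $\tilde O(\sqrt{HT}+H)$, and the factor $L$ in front of the cost of learning $\rho$ can be removed (Theorem \ref{thm:main}). With $K$ resources the former cost is $\tilde O(K^{3/2}\sqrt{HT}+K^2H)$. We assume no concavity of the value function, no non-degeneracy, and nothing about $\Lambda_1,\ldots,\Lambda_H$.
\item The bounds of \cite{CL25} for pricing, procurement and first price auctions all improve (Corollary \ref{cor:ell} and Table \ref{tab:reg}).
\item The term $\sqrt{HT}+H$ cannot be improved beyond logarithmic factors. For $K\ge2$, the expected regret is $\tilde\Omega(\sqrt{KHT})$ even if $\rho$ is known (Theorem \ref{thm:lower}).
\end{itemize}

\textbf{Related Works.} BwK originates in \cite{BKS13}, and conversion models were brought to contextual BwK by \cite{LS22}. These works concern a single episode. So do the recent results on non-stationary allocation from one sample path \cite{FJW26,XSGYJ26}. They use fluid or offline benchmarks, which an online policy in general cannot match however much data it has. To our knowledge, \cite{CL25} gives the best previous bound for the episodic problem. We take from it the model, the oracle, the use of optimistic backward induction on stored contexts, and the observation that the estimates for later steps are independent of the samples of earlier steps.

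A second line of work learns optimal policies for product distributions. For selecting one of $H$ values, \cite{JKMS24} obtain a sample complexity independent of $H$, and \cite{Wang26} obtains $\tilde O(\sqrt T)$ expected regret under prefix feedback. Our proof of optimism uses a backward martingale as in \cite{JKMS24}. Theorem \ref{thm:lower} shows that such horizon-free rates fail in our model with two resources. For strongly monotone problems with $H$ scalar inputs and objective range $G$, \cite{HG26}, building on \cite{GHTZ21}, prove regret $\tilde O(G\sqrt{HT})$. Here $G$ can be of order $H$. Our problem is also a Markov decision process with exogenous inputs. The general bounds for that class \cite{WSSW24} are at least linear in $H$ and grow with a dimension of the input.

Several ideas in our analysis have precedents. Shadow prices are martingales in models of network revenue management with divisible demand \cite{AA09,AA15}. Our drift inequality is a one-sided, discrete version of this fact for an estimated value function. Making one system copy another, and charging for the resulting loss, is in the spirit of the compensated coupling of \cite{VB21}. The dyadic decomposition of time is the classical Rademacher--Menshov device, and we count oracle updates by determinants as in \cite{APS11}. The new ingredients are a smoothing window built from the trajectory itself, and the use of quadratic variation to control the bias of empirical dynamic programming.

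\textbf{Notation.} We write $[n]=\{1,\ldots,n\}$ and $\mathbf 1(\cdot)$ for an indicator. Inequalities between vectors are coordinatewise. For a distribution $\Lambda$ and a function $f$, we write $\Lambda f=\E_{\theta\sim\Lambda}f(\theta)$. The notation $\tilde O(\cdot)$ hides factors polylogarithmic in $K,L,H,T,1/\delta$ and, in the examples, the parameters of the conversion model. All functions of the context are assumed measurable.

\section{Problem Formulation}
\subsection{Model}
We state the model for $K\ge1$ resources. The model of \cite{CL25} is the case $K=1$.

\textbf{Parameters.} The context set $\Theta$ is arbitrary and the action set $\cA$ is finite. A pair $(\theta,a)$ has a conversion probability $\rho(\theta,a)\in[0,1]$, a reward $r(\theta,a)\le r_{\max}$, and a consumption vector $d(\theta,a)\in\{0,\ldots,L\}^K$. All three vanish at the null action $a_\nulll$, and at the null context, which stands for no arrival. Budgets lie in $\cB=\{0,\ldots,LH\}^K$, and the feasible actions are
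\[
\cA(b,\theta)=\{a\in\cA: r(\theta,a)\ge0,\ d(\theta,a)\le b\}.
\]
We normalize $r_{\max}=1$. In general, every regret bound is multiplied by $r_{\max}$.

\textbf{Dynamics.} Episode $t$ starts with a budget $b_{1,t}=B_t\in\cB$, which may depend on earlier episodes. At step $h$, a context $\theta_{h,t}\sim\Lambda_h$ is drawn independently of the past and shown to the DM. The DM picks $A_{h,t}\in\cA(b_{h,t},\theta_{h,t})$ and observes $Y_{h,t}\sim\mathrm{Bern}(\rho(\theta_{h,t},A_{h,t}))$. The reward is $R_{h,t}=r(\theta_{h,t},A_{h,t})Y_{h,t}$, the consumption is $D_{h,t}=d(\theta_{h,t},A_{h,t})Y_{h,t}$, and $b_{h+1,t}=b_{h,t}-D_{h,t}$. Unused budget is not carried over.

\textbf{Knowledge on Model.} The DM knows $H,K,L,r,d$. It learns about $\rho$ through a confidence bound (CB) oracle, as in \cite{CL25}.
\begin{assumption}\label{ass:cb}
Given $\delta'\in(0,1)$ and the triples $(\theta,A,Y)$ with $A\ne a_\nulll$ from the first $t-1$ episodes, the oracle returns functions $0\le\LCB\le\UCB\le1$ on $\Theta\times\cA$ that vanish at $a_\nulll$. For each $t$, with probability at least $1-\delta'$ they satisfy $\LCB\le\rho\le\UCB$ everywhere.
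\end{assumption}

\textbf{Objective.} Let $\opt(B)$ be the largest expected reward in one episode with budget $B$, over online policies that know the model. We seek high probability bounds on
\[
\Reg(T)=\sum_{t=1}^T\Big[\opt(B_t)-\sum_{h=1}^HR_{h,t}\Big].
\]

\subsection{The Bellman Equations in Surplus Form}
We have $\opt(B)=U_1(B)$, where $U_{H+1}=0$ and
\begin{equation}\label{eq:bellman}
U_h(b)=U_{h+1}(b)+\E_{\theta\sim\Lambda_h}\max_{a\in\cA(b,\theta)}\rho(\theta,a)\big[r(\theta,a)-U_{h+1}(b)+U_{h+1}(b-d(\theta,a))\big].
\end{equation}
The bracket is the \emph{surplus} of an action: its reward less its opportunity cost. Opportunity costs can be of order $L$, and this is the origin of the factor $L$ in \cite{CL25}. However, an action is worth taking only if its surplus is positive, and then the surplus is at most $1$.

\section{Online Algorithms}
\subsection{Algorithm Design}
The planner \textsf{Surplus-DP} takes a function $p:\Theta\times\cA\to[0,1]$ and a list $\cS$ of $N\ge1$ arrays, each with one context per step. Let $\hat\Lambda_h$ be the empirical distribution of the step-$h$ contexts. The planner sets $\hU_{H+1}=0$ and, for $h=H,\ldots,1$ and $b\in\cB$,
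\begin{equation}\label{eq:dp}
\begin{aligned}
s_h(b,\theta,a)&=r(\theta,a)-\hU_{h+1}(b)+\hU_{h+1}(b-d(\theta,a)),\\
g_h(b,\theta)&=\max_{a\in\cA(b,\theta)}p(\theta,a)s_h(b,\theta,a),\\
\hU_h(b)&=\hU_{h+1}(b)+\hat\Lambda_hg_h(b,\cdot).
\end{aligned}
\end{equation}
It returns the greedy policy $\hat\pi_h(b,\theta)$, which attains the maximum and equals $a_\nulll$ whenever $g_h(b,\theta)=0$. If $\cS$ is empty, it returns the greedy policy for $\hU\equiv0$.

Algorithm \ref{alg:main} runs in phases. At the start of a phase it calls the oracle and discards its stored contexts. The contexts it stores afterwards are therefore independent of the confidence bounds in use. A phase ends once the widths incurred in it exceed the allowance for context estimation error in it, so each restart is paid for by the widths. To define the allowance, let
\[
\ell=1+\lceil\log_2H\rceil,\qquad \lambda=2\ln(3K),\qquad C=3\lambda K\ln(LH+1),\qquad \iota(\delta)=\ln\frac{17H^4|\cB|^4}{\delta}.
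\]
Note that $\lambda>2$ and $C>4$. Set $\err(0,\delta)=H$ and, for $N\ge1$,
\[
\err(N,\delta)=\ell C\sqrt{H\iota(\delta)/N}+\ell^2C\,H\iota(\delta)/N .
\]

\begin{algorithm}[t]
\caption{\textsf{Phased-Surplus-DP}}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} a CB oracle and $\delta\in(0,1)$. Set $\delta_t=\delta/(8t^3)$ and $\tau=1$.
\For{$t=1,2,\ldots$}
\If{$t=\tau$} \Comment{a phase starts}
\State Get $\UCB_t,\LCB_t$ from the oracle, using all past data and $\delta_t$. Empty $\cS$.
\Else
\State Keep $\UCB_t=\UCB_\tau$ and $\LCB_t=\LCB_\tau$.
\EndIf
\State Play episode $t$ with the policy \textsf{Surplus-DP}$(\UCB_t,\cS)$.
\State Append $(\theta_{h,t})_{h\in[H]}$ to $\cS$.
\State Set $W_t=\sum_{h=1}^H(\UCB_t-\LCB_t)(\theta_{h,t},A_{h,t})$ and $\err_t=\err(t-\tau,\delta_t)$.
\State If $\sum_{j=\tau}^tW_j\ge\sum_{j=\tau}^t\err_j$, set $\tau=t+1$.
\EndFor
\end{algorithmic}
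\end{algorithm}

\subsection{Main Results}
For $n\le T$, define
\[
F(n)=2\ell C\sqrt{\iota(\delta_T)Hn}+2\ell^2C\iota(\delta_T)H(1+\ln T).
\]
The sum of $\err_t$ over the first $n$ episodes of any phase, up to episode $T$, is at most $F(n)$.

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ with the following property. For every CB oracle and every $T$, with probability at least $1-\delta$, Algorithm \ref{alg:main} satisfies $\Reg(T)\le cF(T)+c\sum_{t=1}^TW_t$. That is,
\[
\Reg(T)\le\tilde O\big(K^{3/2}\sqrt{HT}+K^2H\big)+c\sum_{t=1}^T\sum_{h=1}^H\big[\UCB_t(\theta_{h,t},A_{h,t})-\LCB_t(\theta_{h,t},A_{h,t})\big].
\]
\end{theorem}

For $K=1$, Theorem 3.1 of \cite{CL25} has $\tilde O(LH\sqrt T)$ as its first term and $O(L)$ in place of $c$. In each theorem the widths are those of the intervals held by the algorithm, and ours are refreshed less often. The next result shows that this does not hide a cost for the standard oracles.

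Call an oracle \emph{$(\beta,\Gamma)$-elliptical}, where $\beta,\Gamma\ge1$, if there is a map $\phi$ from $\Theta\times\cA$ to a Hilbert space, vanishing at $a_\nulll$, such that the following holds. For every dataset of at most $HT$ points and every parameter $\delta'\ge\delta_T$,
\[
(\UCB-\LCB)(\theta,a)\le\beta\|\phi(\theta,a)\|_{V^{-1}}\quad\text{and}\quad\ln\det V\le\Gamma .
\]
Here $V=I+\sum_n\phi(\theta_n,A_n)\phi(\theta_n,A_n)^\top$ and $\|\phi\|_{V^{-1}}^2=\phi^\top V^{-1}\phi$.

\begin{cor}\label{cor:ell}
With a $(\beta,\Gamma)$-elliptical oracle, with probability at least $1-\delta$,
\[
\Reg(T)=\tilde O\big((\beta+K^{3/2})\sqrt{\Gamma HT}+K^2\Gamma H\big).
\]
\end{cor}

The corollary is proved in Appendix \ref{app:ell}. It applies to the finite-armed, generalized linear, logistic and kernel oracles in \cite[Appendix A.2]{CL25}. For $J$ unknown Bernoulli means, indicator features give $\beta=\tilde O(1)$ and $\Gamma=\tilde O(J)$. Auctions have $J\le|\cA|$ for identical items and $J\le H|\cA|$ for distinct items. A generalized linear model in dimension $d_0$ has $\beta=\tilde O(\kappa\sqrt{d_0})$ and $\Gamma=\tilde O(d_0)$, where $\kappa$ is the ratio of the upper and lower bounds on the slope of the link function. Table \ref{tab:reg} lists the consequences. To remove the $H\sqrt T$ term in its first and third rows, \cite{CL25} require an offline sample of unlabeled episodes whose size grows linearly in $HT$.

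\begin{table}[h]
\centering\small
\begin{tabular}{|l||c|c|}
\hline
 & Cheung and Li \cite{CL25} & Corollary \ref{cor:ell}\\\hline
Pricing, generalized linear & $H\sqrt T+\kappa d_0\sqrt{HT}+d_0H$ & $\kappa d_0\sqrt{HT}+d_0H$\\\hline
Procurement, generalized linear & $L(H\sqrt T+\kappa d_0\sqrt{HT}+d_0H)$ & $\kappa d_0\sqrt{HT}+d_0H$\\\hline
Auction, identical items & $L(H\sqrt T+\sqrt{|\cA|HT}+|\cA|H)$ & $\sqrt{|\cA|HT}+|\cA|H$\\\hline
Auction, distinct items & $L(H\sqrt{|\cA|T}+|\cA|H^2)$ & $H\sqrt{|\cA|T}+|\cA|H^2$\\\hline
\end{tabular}
\caption{Regret bounds for $K=1$ without offline data, up to logarithmic factors.}\label{tab:reg}
\end{table}

The first term of Theorem \ref{thm:main} has the right dependence on $H$ and $T$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c'>0$ such that the following statements hold for every algorithm, even one that is given $\rho$.
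\begin{enumerate}
\item[(a)] For $K=L=1$ and all $H,T$, there is an instance with $\Pr\big(\Reg(T)\ge c'(\sqrt{HT}+H)\big)\ge3/32$.
\item[(b)] For $K\ge2$, $L=2$ and $H\ge\max\{2,1600K\ln(HT)\}$, there is an instance with
\[
\E[\Reg(T)]\ge c'\Big(\frac{\sqrt{KHT}}{\ln(HT)}+H\Big).
\]
\end{enumerate}
\end{theorem}

The theorem is proved in Appendix \ref{app:lower}. Part (a) is elementary: its $\sqrt{HT}$ term comes from the fluctuation of the realized reward. Part (b) is a cost of learning. In its instance, the DM chooses $\Theta(H)$ times between a safe and a risky offer with the same mean consumption. The better offer depends on a small imbalance in later demand.

Two remarks complete the comparison with \cite{CL25}. First, that work refreshes the intervals on a fixed schedule, and treats them as independent of the stored contexts because the two are built from disjoint episodes. The actions fed to the oracle are, however, chosen using the stored contexts, so disjointness alone does not give independence. Our phases are designed to avoid this step. For an arbitrary oracle, we do not claim that the width sums under the two schedules are comparable. Second, one call to the planner evaluates $O(HN|\cA||\cB|)$ surpluses. This is the same order as in \cite{CL25} when $K=1$, but it is exponential in $K$. We leave open the exact power of $K$ in the regret, and the optimal \emph{expected} regret when $K=1$ and $\rho$ is known.

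\subsection{A High Level View on the Proof of Theorem \ref{thm:main}}\label{sec:high}
Fix $p$ and $\delta$, and let $\cS$ consist of $N\ge1$ independent arrays from $\prod_h\Lambda_h$. We study one episode and drop the index $t$. Write
\[
\iota=\iota(\delta),\qquad x=H\iota/N,\qquad Z_hf=\hat\Lambda_hf-\Lambda_hf,\qquad \Var_hf=\Var_{\theta\sim\Lambda_h}f(\theta).
\]
The function
\[
\hV_h(b,\theta):=\hU_{h+1}(b)+g_h(b,\theta)=\max_{a\in\cA(b,\theta)}\big\{p\,[r+\hU_{h+1}(b-d)]+(1-p)\hU_{h+1}(b)\big\},
\]
with $p,r,d$ evaluated at $(\theta,a)$, satisfies $\hU_h(b)=\hat\Lambda_h\hV_h(b,\cdot)$. By backward induction, $\hV_h$ and $\hU_h$ are nondecreasing in $b$. Hence $g_h\in[0,1]$, and the greedy action has surplus in $[0,1]$. If $p\ge\rho$, then every $a\in\cA(b,\theta)$ satisfies
\begin{equation}\label{eq:dom}
\rho(\theta,a)s_h(b,\theta,a)\le\max\{0,p(\theta,a)s_h(b,\theta,a)\}\le g_h(b,\theta).
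\end{equation}

Run $\hat\pi$ in the true environment from $b_1=B$. Let $\sigma_h=s_h(b_h,\theta_h,A_h)$ and $w_h=(p-\rho)(\theta_h,A_h)$. By \eqref{eq:dp}, we have $\hU_h(b_h)-\hU_{h+1}(b_{h+1})-R_h=\hat\Lambda_hg_h(b_h,\cdot)-Y_h\sigma_h$. Summing over $h$ gives
\begin{equation}\label{eq:decomp}
\hU_1(B)-\sum_hR_h=\sum_hZ_hg_h(b_h,\cdot)+\sum_hw_h\sigma_h+\sum_h\xi_h ,
\end{equation}
where $\xi_h=\Lambda_hg_h(b_h,\cdot)-g_h(b_h,\theta_h)+(\rho(\theta_h,A_h)-Y_h)\sigma_h\in[-2,2]$ are martingale differences.

The first sum on the right is the difficult one, because $b_h$ depends on the step-$h$ samples. We will approximate $g_h(b_h,\cdot)$, up to an additive constant that $Z_h$ ignores, by a function that changes slowly with $h$. It is obtained by averaging opportunity costs over a window of larger budgets.

\textbf{Windows.} Let $u\in[0,1)^K$ have independent coordinates, each with density proportional to $\exp(\lambda u_k)$. For $m\in\mathbb Z_{\ge0}^K$, define the offset $e(m,u)$ by $e(m,u)_k=\lfloor u_k(m_k+1)\rfloor$, so that $0\le e(m,u)\le m$. Let $\mu_m$ be its law, and let $\nu_m$ be its law given $u\in[1/2,1)^K$. Call $z\in\mathbb Z^K_{\ge0}$ \emph{$m$-small} if $\lambda\sum_kz_k/(m_k+1)\le1$.

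\begin{lemma}\label{lem:window}
If $z$ is $m$-small and $e\sim\nu_m$, then the law of $e-z$ is at most $5\mu_m$ pointwise. In particular, $e\ge z$ almost surely.
\end{lemma}

For $j\in[H+1]$ and $b,m\ge0$ with $b+m\in\cB$, define the smoothed surplus
\[
\Phi_{j,b,m}(\theta)=\max_a\;p(\theta,a)\Big(r(\theta,a)-\E_{e\sim\nu_m}\big[\hU_j(b+e)-\hU_j(b+e-d(\theta,a))\big]\Big)\in[0,1].
\]
The maximum is over the actions for which $r(\theta,a)\ge0$ and $d(\theta,a)$ is $m$-small. Let $\cG_h$ be the indexed family consisting of the zero function, all $g_h(b,\cdot)$, and all $\Phi_{j,b,m}$ with $j>h$. Its members depend only on the samples of steps after $h$.

\begin{lemma}\label{lem:conc}
With probability at least $1-\delta$ over $\cS$, the following hold for all $1\le i\le h\le H$, all $f,f'\in\cG_h$ and all $B\in\cB$:
\begin{align}
|Z_h(f-f')|&\le\sqrt{2\iota\Var_h(f-f')/N}+2\iota/N,\label{eq:E1}\\
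\Big|\sum_{j=i}^hZ_j(f-f')\Big|&\le\|f-f'\|_\infty\sqrt{2(h-i+1)\iota/N},\label{eq:E2}\\
\opt(B)&\le\hU_1(B)+\sqrt{2x}\qquad\text{if }p\ge\rho.\label{eq:E3}
\end{align}
\end{lemma}

We call $\cS$ \emph{good} if these inequalities hold. Through Theorem \ref{thm:episode}, we assume $p\ge\rho$, fix a good $\cS$, and take expectations over the new episode only. Put $\bar W=\E\sum_hw_h$.

\textbf{Choosing the window.} A window must be wide enough for most consumption vectors to be small, but narrow enough for $\hU$ to vary little across it. We build one from the consumption vectors that were not small. Set $m_1=0$. At step $h$, let
\[
\chi_h=\mathbf 1(D_h\text{ is not $m_h$-small}),\qquad m_h'=m_h+\chi_hD_h .
\]
If $\hU_{h+1}(b_{h+1}+m'_h)-\hU_{h+1}(b_{h+1})>C$, call step $h$ a \emph{reset} and put $m_{h+1}=0$. Otherwise put $m_{h+1}=m_h'$. By construction,
\begin{equation}\label{eq:inv}
b_h+m_h\le B\qquad\text{and}\qquad \hU_h(b_h+m_h)-\hU_h(b_h)\le C .
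\end{equation}
Step $h$ is \emph{irregular} if $\chi_h=1$ or if it is a reset. This construction is used only in the analysis.

Now imagine a second DM with budget $b_h+e$, where $0\le e\le m_h$. On context $\theta$ it plays $\bar a_h(\theta)$, which equals $\hat\pi_h(b_h,\theta)$ if that action's consumption vector is $m_h$-small, and $a_\nulll$ otherwise. Define
\begin{align*}
\Delta_h(e,\theta)&=g_h(b_h+e,\theta)-g_h(b_h,\theta),\\
\gamma_h(e,\theta)&=g_h(b_h+e,\theta)-\rho(\theta,\bar a_h(\theta))\,s_h(b_h+e,\theta,\bar a_h(\theta)).
\end{align*}
The quantity $\gamma_h$ is the second DM's loss from copying. It is nonnegative by \eqref{eq:dom}. For fixed $u$, set
\[
e_h^u=e(m_h,u),\qquad y_h^u=\hU_h(b_h+e_h^u)-\hU_h(b_h)\in[0,C].
\]
Since copying is feasible, $y^u$ is nearly a supermartingale. Since it is also bounded, it cannot fluctuate much.

\begin{lemma}\label{lem:qv}
Let $Q=16C^2+16C\bar W+144C^2x$. The expected number of irregular steps is at most $Q/8$. For every $u\in[0,1)^K$,
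\[
\E\sum_h\Var_h\Delta_h(e_h^u,\cdot)\le Q,\qquad \E\sum_h\Lambda_h\gamma_h(e_h^u,\cdot)\le Q/16,
\]
and $\E\sum_i(y^u_{j_i}-y^u_{j_{i-1}})^2\le Q$ for all deterministic indices $j_0\le j_1\le\cdots$ in $[H+1]$.
\end{lemma}

Lemmas \ref{lem:window}, \ref{lem:conc} and \ref{lem:qv} are proved in Appendices \ref{app:window}, \ref{app:conc} and \ref{app:qv}. In Appendix \ref{app:episode} we combine them with a dyadic decomposition of $[H]$ to obtain the cancellation we need.

\begin{theorem}\label{thm:episode}
If $p\ge\rho$ and $\cS$ is good, then for every $B\in\cB$,
\[
\E\Big|\sum_{h=1}^HZ_hg_h(b_h,\cdot)\Big|\le1100\,\err(N,\delta)+\bar W .
\]
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For each $\tau$, consider the oracle's output on the episodes before $\tau$ with parameter $\delta_\tau$, whether or not a phase starts at $\tau$. It is valid with probability at least $1-\delta_\tau$, and it is independent of the contexts of episodes $\tau,\tau+1,\ldots$. So for each $t>\tau$, Lemma \ref{lem:conc} shows that the arrays of episodes $\tau,\ldots,t-1$ are good for this output and the parameter $\delta_t$, with probability at least $1-\delta_t$. All these events hold together with probability at least $1-\sum_tt\delta_t\ge1-\delta/2$.

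Let $S_t=|\sum_hZ_hg_h(b_{h,t},\cdot)|$, computed for the plan of episode $t$, if that plan uses valid confidence bounds and a nonempty good list. Otherwise let $S_t=0$. This condition is determined before the episode. Let $\E_t$ denote expectation given the history at the start of episode $t$, including $B_t$ and the plan. Then $S_t,W_t\in[0,H]$, and Theorem \ref{thm:episode} gives $\E_tS_t\le1100\,\err_t+\E_tW_t$. Set $\xi_{h,t}=0$ in the first episode of each phase. By Proposition \ref{prop:conc}(i) and (iii), with probability at least $1-\delta/2$,
\[
\sum_tS_t\le2200\sum_t\err_t+4\sum_tW_t+5H\ln\frac6\delta,\qquad \sum_{t,h}\xi_{h,t}\le2\sqrt{2HT\ln\frac6\delta}.
\]

Suppose that all the events above hold. The first episode of a phase has regret at most $H=\err_t$. By \eqref{eq:decomp} and \eqref{eq:E3}, every other episode has regret at most $\err_t+S_t+W_t+\sum_h\xi_{h,t}$. In a completed phase, the sum of $\err_t$ is at most the sum of $W_t$. At most one phase is not completed, so $\sum_t\err_t\le\sum_tW_t+F(T)$. Since $\ln(6/\delta)\le\iota(\delta_T)$, the theorem follows.
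\end{proof}

\subsection{Learning a Policy from Unlabeled Feature Data}
Suppose that $\rho$ is known, and take $p=\rho$. By \eqref{eq:decomp}, \eqref{eq:E3} and Theorem \ref{thm:episode}, with probability at least $1-\delta$ the expected reward of $\hat\pi$ is at least $\opt(B)-1101\,\err(N,\delta)$ for all $B$ simultaneously. Thus plain empirical dynamic programming finds a policy with additive loss $\epsilon$ from
\[
N=\tilde O\big(K^3H/\epsilon^2+K^2H/\epsilon\big)
\]
unlabeled arrays. For $K=1$, the corresponding guarantee in \cite[Section 3.4]{CL25} needs $\tilde O(L^2H^2/\epsilon^2)$ arrays.

\appendix
\section{Proofs}
We use the following standard inequalities.
\begin{proposition}\label{prop:conc}
Let $\eta>0$. Each inequality below fails with probability at most $\exp(-\eta)$.
\begin{enumerate}
\item[(i)] (Azuma--Hoeffding.) If $X_1,\ldots,X_n$ are martingale differences, each lying conditionally in an interval of length $2a$, then $\sum_iX_i\le a\sqrt{2n\eta}$.
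\item[(ii)] (Bernstein.) If $X_1,\ldots,X_n$ are i.i.d.\ with mean $0$, variance $v$ and $|X_i|\le a$, then $\frac1n\sum_iX_i\le\sqrt{2v\eta/n}+2a\eta/(3n)$.
\item[(iii)] If $X_1,\ldots,X_n\in[0,a]$ are adapted, with conditional means $\bar X_i$, then $\sum_iX_i\le2\sum_i\bar X_i+a\eta$, and $\sum_i\bar X_i\le2\sum_iX_i+2a\eta$.
\end{enumerate}
\end{proposition}
Part (iii) follows from Markov's inequality and the bounds $\exp(z)\le1+2z$ and $\exp(-z)\le1-z/2$ on $[0,1]$.

\subsection{Proof of Lemma \ref{lem:window}}\label{app:window}
Let $v_k=z_k/(m_k+1)\le1/\lambda<1/2$. If $u\in[1/2,1)^K$, then $u-v\in[0,1)^K$ and $e(m,u)-z=e(m,u-v)$. We have
\[
\Pr(u_k<1/2)=\frac1{\exp(\lambda/2)+1}=\frac1{3K+1},
\]
so $\Pr(u\in[1/2,1)^K)\ge2/3$. The conditional density of $u-v$ is therefore at most $\frac32\exp(\lambda\sum_kv_k)\le\frac32\exp(1)<5$ times the unconditional density of $u$. Applying the map $e(m,\cdot)$ proves the lemma. \qed

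\subsection{Proof of Lemma \ref{lem:conc}}\label{app:conc}
The family $\cG_h$ has at most $1+|\cB|+H|\cB|^2\le2H|\cB|^2$ members, all with values in $[0,1]$. Condition on the samples of steps after $h$. The members are then fixed, and the samples of steps $1,\ldots,h$ are still independent with their original laws. By Proposition \ref{prop:conc}(ii) and (i), each instance of \eqref{eq:E1} or \eqref{eq:E2} fails with probability at most $2\exp(-\iota)$. There are at most $8H^4|\cB|^4$ instances.

For \eqref{eq:E3}, fix $B$. Let $b_h^*$ and $R_h^*$ be the budgets and rewards of an optimal policy in an episode independent of $\cS$. Set $\bar g_h=\sum_b\Pr(b_h^*=b)\,g_h(b,\cdot)$. By \eqref{eq:dom} and \eqref{eq:dp},
\[
\E\big[R_h^*+\hU_{h+1}(b_{h+1}^*)-\hU_h(b_h^*)\,\big|\,\cS\big]\le\Lambda_h\bar g_h-\hat\Lambda_h\bar g_h=-Z_h\bar g_h .
\]
Hence $\opt(B)\le\hU_1(B)-\sum_hZ_h\bar g_h$. The weights $\Pr(b_h^*=b)$ are deterministic, so $\bar g_h$ depends only on the samples of later steps. Reveal the samples one at a time, from step $H$ down to step $1$. Then $-\sum_hZ_h\bar g_h$ is a sum of $HN$ martingale differences, each bounded by $1/N$ in absolute value. It exceeds $\sqrt{2x}$ with probability at most $\exp(-\iota)$. After a union bound over $B$, the total failure probability is at most $17H^4|\cB|^4\exp(-\iota)=\delta$. \qed

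\subsection{Proof of Lemma \ref{lem:qv}}\label{app:qv}
An \emph{offset process} $(e_h)$ is either $(e_h^u)$ for a fixed $u$, or $(m_h)$ itself. Every offset process satisfies
\begin{equation}\label{eq:offset}
0\le e_h\le m_h,\qquad e_{h+1}\le e_h+\chi_hD_h .
\end{equation}
For $e_h^u$, the second inequality holds because $\lfloor u_k(n+z)\rfloor\le\lfloor u_kn\rfloor+z$ for integers $n,z\ge0$.

Let $\cF_h$ be the history of the episode before $\theta_h$ is drawn, and let $\cF_{h+1/2}$ also include $\theta_h$. For an offset process, put
\begin{align*}
y_h&=\hU_h(b_h+e_h)-\hU_h(b_h),\\
y_{h+1/2}&=\hV_h(b_h+e_h,\theta_h)-\hV_h(b_h,\theta_h)=y_h+\Delta_h(e_h,\theta_h)-\hat\Lambda_h\Delta_h(e_h,\cdot).
\end{align*}
By monotonicity and \eqref{eq:inv}, this adapted process takes values in $[0,C+2]\subseteq[0,2C]$. It starts at $y_1=0$.

\textbf{Step 1: drift.} The first half of a step satisfies
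\begin{equation}\label{eq:drift1}
\E[y_{h+1/2}-y_h\mid\cF_h]=-Z_h\Delta_h(e_h,\cdot),\qquad \Var(y_{h+1/2}\mid\cF_h)=\Var_h\Delta_h(e_h,\cdot).
\end{equation}
For the second half, let the copying DM share the outcome $Y_h$. It then earns $(1-\chi_h)R_h$ and consumes $(1-\chi_h)D_h$. By the definition of $\gamma_h$, and because $\sigma_h\in[0,1]$,
\begin{align*}
\hV_h(b_h+e_h,\theta_h)&=\gamma_h(e_h,\theta_h)+\E\big[(1-\chi_h)R_h+\hU_{h+1}(b_{h+1}+e_h+\chi_hD_h)\mid\cF_{h+1/2}\big],\\
\hV_h(b_h,\theta_h)&\le w_h+\E\big[R_h+\hU_{h+1}(b_{h+1})\mid\cF_{h+1/2}\big].
\end{align*}
Let $y'=\hU_{h+1}(b_{h+1}+e_h+\chi_hD_h)-\hU_{h+1}(b_{h+1})$. Subtracting and using $R_h\le1$ gives
\begin{equation}\label{eq:drift2}
\E[y'-y_{h+1/2}\mid\cF_{h+1/2}]\le-\gamma_h(e_h,\theta_h)+w_h+\E[\chi_h\mid\cF_{h+1/2}].
\end{equation}
By \eqref{eq:offset} and monotonicity, $y_{h+1}\le y'$. For the process $e_h=m_h$, the reset rule gives the stronger bound $y_{h+1}\le y'-C\,\mathbf 1(h\text{ is a reset})$.

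Define the finite quantities
\[
\bar\chi=\E\sum_h\chi_h,\qquad \eta=\sup_{(e_h)}\E\sum_h|Z_h\Delta_h(e_h,\cdot)|,\qquad M=\eta+\bar W+\bar\chi,
\]
where the supremum is over offset processes. Sum \eqref{eq:drift1} and \eqref{eq:drift2} over $h$, and use $y_{H+1}\ge0=y_1$ and $\gamma_h\ge0$. We obtain
\begin{equation}\label{eq:gaps}
\E\sum_h\Lambda_h\gamma_h(e_h,\cdot)\le M,\qquad C\,\E[\text{number of resets}]\le M .
\end{equation}

\textbf{Step 2: irregular steps.} If $\chi_h=1$, then passing from $m_h$ to $m_h'$ multiplies $\prod_k(m_{h,k}+1)$ by at least
\[
1+\sum_k\frac{D_{h,k}}{m_{h,k}+1}>1+\frac1\lambda .
\]
The product stays between $1$ and $(LH+1)^K$. Cut the episode after each reset. In each resulting segment, the number of steps with $\chi_h=1$ is at most $K\ln(LH+1)/\ln(1+1/\lambda)\le C/2$, because $\ln(1+1/\lambda)\ge1/(\lambda+1)\ge2/(3\lambda)$. By \eqref{eq:gaps}, $\bar\chi\le C/2+M/2$, and so
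\begin{equation}\label{eq:M}
M\le C+2\eta+2\bar W .
\end{equation}
A reset requires $m_h'\ne0$. Thus every segment that ends in a reset contains a step with $\chi_h=1$, and the expected number of irregular steps is at most $2\bar\chi\le2M$.

\textbf{Step 3: quadratic variation.} For indices $j\le j'$ in $\{1,\frac32,2,\ldots,H+1\}$,
\[
(y_{j'}-y_j)^2=(2C-y_{j'})^2-(2C-y_j)^2+2(2C-y_j)(y_{j'}-y_j).
\]
The factor $2C-y_j$ is $\cF_j$-measurable and lies in $[0,2C]$. By Step 1, the conditional drifts of $y$ are bounded above by nonnegative variables whose total expectation is at most $M$. Along any deterministic increasing sequence of indices, the first two terms telescope, and therefore
\begin{equation}\label{eq:Q0}
\E\sum_i(y_{j_i}-y_{j_{i-1}})^2\le Q_0:=4C^2+4CM .
\end{equation}
Taking all indices and using \eqref{eq:drift1} gives $\E\sum_h\Var_h\Delta_h(e_h,\cdot)\le Q_0$.

\textbf{Step 4: solving for $Q_0$.} Each $\Delta_h(e_h,\cdot)$ is a difference of two members of $\cG_h$. By \eqref{eq:E1} and the Cauchy--Schwarz inequality, $\eta\le\sqrt{2xQ_0}+2x$. Together with \eqref{eq:M}, this gives
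\[
Q_0\le8C^2+8C\bar W+8C\sqrt{2xQ_0}+16Cx\le8C^2+8C\bar W+\tfrac12Q_0+64C^2x+16Cx .
\]
Since $C>4$, we conclude that $Q_0\le Q$ and $M\le Q_0/(4C)\le Q/16$. All claims now follow from \eqref{eq:gaps} and Steps 2 and 3. \qed

\subsection{Proof of Theorem \ref{thm:episode}}\label{app:episode}
Let $\varphi_j=\Phi_{j,b_j,m_j}$, which is well defined by \eqref{eq:inv}. We split
\begin{equation}\label{eq:split}
\sum_hZ_hg_h(b_h,\cdot)=\sum_hZ_h\big(g_h(b_h,\cdot)-\varphi_{h+1}\big)+\sum_hZ_h\varphi_{h+1}.
\end{equation}
The inequalities \eqref{eq:E1} and \eqref{eq:E2} hold for all members of $\cG_h$ at once. We may therefore apply them to members selected by the trajectory. Below, $\E_u$ averages over $u$ with the trajectory held fixed.

\textbf{The first sum.} Fix a trajectory and a step $h$ that is not irregular. Then $m_{h+1}=m_h$, and $D_h$ is $m_h$-small. Let $\nu'$ be the law of $e-D_h$ for $e\sim\nu_{m_h}$. By Lemma \ref{lem:window}, $\nu'\le5\mu_{m_h}$. For every $\theta\in\Theta$,
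\[
\varphi_{h+1}(\theta)=\max_a\;p(\theta,a)\,\E_{e\sim\nu'}s_h(b_h+e,\theta,a),
\]
where $a$ ranges over the actions with nonnegative reward and $m_h$-small consumption. Each such action is feasible at $b_h+e=b_{h+1}+(e+D_h)$, since $e+D_h\ge d(\theta,a)$ by Lemma \ref{lem:window}. Hence $\varphi_{h+1}(\theta)\le\E_{e\sim\nu'}g_h(b_h+e,\theta)$. On the other hand, both $a_\nulll$ and $\bar a_h(\theta)$ take part in the maximum, and $0\le\rho\le p$. Hence
\[
\varphi_{h+1}(\theta)\ge\rho(\theta,\bar a_h(\theta))\,\E_{e\sim\nu'}s_h(b_h+e,\theta,\bar a_h(\theta))=\E_{e\sim\nu'}\big[g_h(b_h+e,\theta)-\gamma_h(e,\theta)\big].
\]
It follows that
\[
\varphi_{h+1}-g_h(b_h,\cdot)=\E_{e\sim\nu'}\Delta_h(e,\cdot)-\psi,\qquad\text{where}\quad 0\le\psi\le\min\{1,\E_{e\sim\nu'}\gamma_h(e,\cdot)\}.
\]
The variance is convex, and $\Var_h\psi\le\Lambda_h\psi$. Therefore
\[
\Var_h\big(\varphi_{h+1}-g_h(b_h,\cdot)\big)\le10\,\E_u\big[\Var_h\Delta_h(e_h^u,\cdot)+\Lambda_h\gamma_h(e_h^u,\cdot)\big].
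\]
At an irregular step, this variance is at most $1$. By Lemma \ref{lem:qv}, the expected sum of the variances is at most $10Q+10Q/16+Q/8\le11Q$. By \eqref{eq:E1} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:first}
\E\sum_h\big|Z_h\big(g_h(b_h,\cdot)-\varphi_{h+1}\big)\big|\le\sqrt{22xQ}+2x .
\end{equation}

\textbf{The second sum.} Suppose that none of the steps $j,\ldots,j'-1$ is irregular, so that $m_j=m_{j'}=m$. Put
\[
G(e)=[\hU_j(b_j+e)-\hU_j(b_j)]-[\hU_{j'}(b_{j'}+e)-\hU_{j'}(b_{j'})].
\]
The maxima defining $\varphi_j$ and $\varphi_{j'}$ are over the same actions. By Lemma \ref{lem:window},
\begin{equation}\label{eq:lip}
\|\varphi_j-\varphi_{j'}\|_\infty\le\max_{z\ m\text{-small}}\big|\E_{e\sim\nu_m}[G(e)-G(e-z)]\big|\le10\,\E_{e\sim\mu_m}|G(e)|=10\,\E_u|y_j^u-y_{j'}^u| .
\end{equation}
If one of these steps is irregular, we use $\|\varphi_j-\varphi_{j'}\|_\infty\le1$.

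For $i=0,\ldots,\ell-1$, let $\mathcal P_i$ be the partition of $[H]$ into consecutive blocks of length $2^i$, the last one possibly shorter. Then $\mathcal P_{\ell-1}=\{[H]\}$. For $I\in\mathcal P_i$, let $j(I)=1+\max I$ and $Z_I=\sum_{h\in I}Z_h$, and let $I^+$ be the block of $\mathcal P_{i+1}$ that contains $I$. Telescoping over levels gives
\begin{equation}\label{eq:chain}
\sum_hZ_h\varphi_{h+1}=Z_{[H]}\varphi_{H+1}+\sum_{i=0}^{\ell-2}\sum_{I\in\mathcal P_i}Z_I\big(\varphi_{j(I)}-\varphi_{j(I^+)}\big).
\end{equation}
By \eqref{eq:E2}, the first term is at most $\sqrt{2x}$ in absolute value. Both $\varphi_{j(I)}$ and $\varphi_{j(I^+)}$ belong to $\cG_{\max I}$. By \eqref{eq:E2} and the Cauchy--Schwarz inequality, the contribution of level $i$ is at most
\[
\sqrt{2x}\,\Big(\sum_{I\in\mathcal P_i}\|\varphi_{j(I)}-\varphi_{j(I^+)}\|_\infty^2\Big)^{1/2}
\]
in absolute value. The set $\{j(I),\ldots,j(I^+)-1\}$ is either empty or the right sibling of $I$, so these sets are disjoint within a level. By \eqref{eq:lip}, Jensen's inequality and Lemma \ref{lem:qv}, the sum of squares has expectation at most $100Q+Q/8$. Each level therefore contributes at most $15\sqrt{xQ}$ in expectation.

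\textbf{Conclusion.} Combine \eqref{eq:split}, \eqref{eq:first} and \eqref{eq:chain}, and use $\sqrt Q\le4C+4\sqrt{C\bar W}+12C\sqrt x$. This gives
\[
\E\Big|\sum_hZ_hg_h(b_h,\cdot)\Big|\le15\ell\sqrt{xQ}+2x\le60\ell C\sqrt x+60\ell\sqrt{Cx\bar W}+182\ell Cx .
\]
Finally, $60\ell\sqrt{Cx\bar W}\le\bar W+900\ell^2Cx$, and $\err(N,\delta)=\ell C\sqrt x+\ell^2Cx$. \qed

\subsection{Proof of Corollary \ref{cor:ell}}\label{app:ell}
Consider the phases up to episode $T$, including the last one even if it is not completed. Let phase $j$ have $n_j$ episodes. Let $V_j$ and $V_{j+1}$ be the operator $V$ at its start and at its end, and put $\Gamma_j=\ln\det V_{j+1}-\ln\det V_j\ge0$. Then $\sum_j\Gamma_j\le\Gamma$ and $\sum_jn_j=T$.

Suppose that $\Gamma_j\le1$. The operator $G_j=V_j^{-1/2}(V_{j+1}-V_j)V_j^{-1/2}$ is positive semidefinite and has finite rank. Summing over the steps of the phase,
\[
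\sum\|\phi(\theta_{h,t},A_{h,t})\|^2_{V_j^{-1}}=\operatorname{tr}G_j\le\det(I+G_j)-1=\exp(\Gamma_j)-1\le2\Gamma_j .
\]
The total width in the phase is thus at most $\beta\sqrt{2\Gamma_jHn_j}$. All such phases together contribute at most $\beta\sqrt{2\Gamma HT}$.

At most $\Gamma$ phases have $\Gamma_j>1$. By the stopping rule, the width accumulated before the last episode of a phase is at most $F(n_j)$, and the last episode adds at most $H$. Over these phases, $\sum_j\sqrt{n_j}\le\sqrt{\Gamma T}$. They therefore contribute $\tilde O(K^{3/2}\sqrt{\Gamma HT}+K^2\Gamma H)$. Theorem \ref{thm:main} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}
In each part it suffices to obtain the two terms on separate instances.

\textbf{The term $H$.} This is a standard example; compare \cite{JLZ25}. Use one resource, unit consumption and certain conversion. Let $n=\lfloor H/2\rfloor$ and $B_t=n$. The first $n$ requests have reward $1/2$. The next $n$ have reward $1$ in one instance and are null in the other, and any remaining step is null. Both instances are deterministic, so no episode has negative regret. The number $k$ of acceptances in the first $n$ steps of episode $1$ has the same law in both, and the regrets are at least $k/2$ and $(n-k)/2$ respectively. So in one instance, $\Reg(T)\ge n/4$ with probability at least $1/2$, and $\E[\Reg(T)]\ge n/8$. When $H=1$, the term $H$ is covered by the next paragraph.

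\textbf{The term $\sqrt{HT}$ in (a).} Let $B_t=H$. At each step, with probability $1/2$ there is a request with reward $1$, consumption $1$ and certain conversion, and otherwise there is none. Then $\Reg(T)\ge X$, where $X$ is $HT/2$ minus the total number of requests. The variable $X$ is symmetric, with $\E X^2=HT/4$ and $\E X^4\le3(\E X^2)^2$. The Paley--Zygmund inequality gives $\Pr(X\ge\sqrt{HT}/4)\ge3/32$.

\textbf{The instances for (b) with $K=2$.} For this construction we only need $H\ge\max\{2,1600\ln(HT)\}$, which implies $H>1000$. Set
\[
n=2\lfloor H/8\rfloor,\qquad w=\big\lceil8\sqrt{n\ln(HT)}\big\rceil,\qquad \alpha=\frac1{8\sqrt{nT}} .
\]
Then $H/5\le n\le H/4$ and $w\le H/8$, so $2n+4w\le H$. The polynomials
\[
q_1(z)=\frac z{10}-\frac{z^2}{32w}+\frac{z^3}{96w^2},\qquad q_2(z)=\frac z{10}-\frac{z^2}{32w}-\frac{z^3}{96w^2}
\]
are concave on $[-w,w]$, and their derivatives there lie in $(0,1/5)$. There are two instances, indexed by $\sigma\in\{-1,+1\}$. Every episode starts with $3n/2+w$ units of each resource and has three stages, followed by null contexts.
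\begin{enumerate}
\item In each of the first $n$ steps, two offers are available. The \emph{safe} offer has $\rho=1$, $d=(1,1)$ and $r=2/5$. The \emph{risky} offer has $\rho=1/2$, $d=(2,2)$ and $r=4/5+1/(8w)$.
\item In each of the next $n$ steps, a request with $\rho=r=1$ asks for one unit. It asks for resource $1$ with probability $1/2+\sigma\alpha$, and for resource $2$ otherwise.
\item For each $i\in\{1,2\}$ and $j\in[2w]$, in a fixed order, a request with $\rho=1$ asks for one unit of resource $i$ and pays $q_i(j-w)-q_i(j-1-w)$.
\end{enumerate}
In stages 2 and 3, both non-null actions accept the request. The two instances differ only in the context distribution of stage 2.

By concavity, the largest reward obtainable in stage 3 from $b$ units of resource $i$ is
\[
f_i(b)=q_i\big(\max\{-w,\min\{b-w,w\}\}\big)-q_i(-w).
\]
This formula defines a $\frac15$-Lipschitz function on all integers.

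\textbf{The value of an arbitrary policy.} Given a run of an episode, form its \emph{completion} as follows. Replace each null action in stage 1 by the safe offer, and each null action in stage 2 by acceptance. Keep all other actions and outcomes, and allow the budgets to become negative. The value of the completion is its reward in stages 1 and 2, plus $f_1$ and $f_2$ of the remaining budgets. Each replacement gains at least $1/5$ per unit consumed, so this value is at least the reward of the run.

Let $k$ be the number of risky offers, and let $X$ be the sum of $2Y_h-1$ over them. Then $\E X=0$ and $\E X^2=\E k$. Let $n/2+Z$ be the number of stage-2 requests for resource $1$. Then $Z$ is independent of $(X,k)$, and $\E Z=\sigma\alpha n$. The completion leaves the budgets $w-X-Z$ and $w-X+Z$. Since $\alpha n\le w/4$, Proposition \ref{prop:conc}(i) gives
\begin{equation}\label{eq:tail}
\Pr(|X|+|Z|>w)\le\Pr(|X|>w/2)+\Pr(|Z-\E Z|>w/4)\le4\exp\Big(-\frac{w^2}{8n}\Big)\le\frac4{(HT)^8}.
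\end{equation}
Outside this event, the stage-3 value equals the constant $-q_1(-w)-q_2(-w)$ plus
\[
q_1(-X-Z)+q_2(-X+Z)=-\frac X5-\frac{X^2+Z^2}{16w}-\frac{X^2Z}{16w^2}-\frac{Z^3}{48w^2}.
\]
On the event, this expression for the stage-3 value is off by at most $H^3$, because $|X|+|Z|\le H$. The expected reward of the completion in stages 1 and 2 is $7n/5+\E k/(16w)$. Its second term cancels $-\E X^2/(16w)$. Put
\[
\omega=\frac{\alpha n}{16w^2},\qquad \zeta=\frac{4H^3}{(HT)^8}.
\]
We have shown that the expected value of the completion is within $\zeta$ of $c_\sigma-\sigma\omega\,\E k$, where $c_\sigma$ does not depend on the policy. In particular, the expected reward of any algorithm in any episode is at most $c_\sigma-\sigma\omega\,\E k+\zeta$.

\textbf{The optimal value.} Consider the plan that in stage 1 always makes the safe offer if $\sigma=1$, and always the risky offer if $\sigma=-1$. It accepts every request in stage 2 and acts optimally in stage 3. If the budget constraint in stages 1 and 2 is ignored, the computation above applies, with $k=0$ or $k=n$.

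Outside the event in \eqref{eq:tail}, this plan is feasible. Indeed, the budgets after stage 2 are nonnegative, so the common budget after stage 1 is at least $n/2\ge2$. Following the plan for as long as it is feasible thus loses at most $H$ times the probability in \eqref{eq:tail}. Hence
\[
\opt(B_t)\ge c_\sigma+\omega n\,\mathbf 1(\sigma=-1)-2\zeta .
\]

\textbf{Testing.} Let $k_{\rm tot}\in[0,nT]$ be the algorithm's total number of risky offers. The two bounds above give
\[
\E_{+}[\Reg(T)]\ge\omega\,\E_+k_{\rm tot}-3\zeta T,\qquad \E_{-}[\Reg(T)]\ge\omega\,(nT-\E_-k_{\rm tot})-3\zeta T .
\]
The Kullback--Leibler divergence between the two laws of the whole interaction is at most
\[
nT\cdot2\alpha\ln\frac{1+2\alpha}{1-2\alpha}\le16nT\alpha^2=\frac14 .
\]
By Pinsker's inequality, $|\E_+k_{\rm tot}-\E_-k_{\rm tot}|\le nT/2$. Since $w^2\le256n\ln(HT)$, the average of the two expected regrets is at least
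\[
\frac{\omega nT}4-3\zeta T\ge\frac{\sqrt{nT}}{2^{17}\ln(HT)}-\frac{12}{H^5}=\Omega\Big(\frac{\sqrt{HT}}{\ln(HT)}\Big).
\]

\textbf{General $K$.} Use $\lfloor K/2\rfloor$ copies of the construction, on disjoint pairs of resources and disjoint intervals of $H'=\lfloor H/\lfloor K/2\rfloor\rfloor$ steps. We have $H'\ge H/K\ge1600\ln(HT)$, so the construction applies. Give the copies independent uniform signs. The optimum and the reward are both sums over the copies. Conditional on the other signs, the algorithm induces a randomized algorithm for any one copy, by simulating the others. The previous bound therefore applies to every copy. The expected regret, averaged over the signs, is
\[
\Omega\Big(\frac{K\sqrt{H'T}}{\ln(HT)}\Big)=\Omega\Big(\frac{\sqrt{KHT}}{\ln(HT)}\Big),
\]
and some choice of signs attains at least this average. \qed

\end{document}
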